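# k-MLE, k-Bregman, k-VARs: As Slow as Exhaustive Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** The k-MLE algorithm for sorting $N$ data into $K$ clusters terminates because it never repeats one of the $K^N$ label matrices. We show that this count is essentially exact. For every $K\ge2$ we construct $N$ scalar time series on which k-VARs takes $K^{N-O(K\log N)}$ iterations. The same bound holds for k-Bregman with a regular exponential family. For fixed $K$ this is within a polynomial factor of exhaustive search. For suitably growing $K$ it is $N^{(1-o(1))N}$, whereas earlier lower bounds for algorithms of k-means type are only exponential in $N$. The examples have no ties and no empty clusters, all maximum likelihood estimates are unique, and all fitted autoregressions are stable.

## I. Introduction

Hard clustering algorithms alternate between fitting a model to each cluster and moving each datum to the model that suits it best. They are used because trying every partition is too expensive. We show that they can end up trying a substantial fraction of all partitions anyway.

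**k-MLE.** Yue and Solo [1] study the likelihood form of this alternation, called k-MLE. It includes Bregman hard clustering [2] (k-Bregman) and their time series method k-VARs. Their Theorem 4, which builds on [3], gives convergence in finitely many steps. When the maximum likelihood estimates (MLEs) are unique they go on to study local optimality. The only bound on the number of steps that the argument supplies is $K^N$. We ask how far this can be lowered, even under MLE uniqueness and even for k-VARs alone.

**Lower Bounds.** For k-means, the linear lower bound of [4] was raised to $2^{\Omega(\sqrt N)}$ in [5]. Vattani [6] obtained $2^{\Omega(N)}$ in the plane, and [7] carries such bounds over to smooth Bregman divergences. Vattani's example has $K=\Theta(N)$, so there are $N^{\Theta(N)}$ label matrices and a logarithmic gap remains in the exponent. The bounds for Hartigan's method [8] and for DTW barycenter averaging [9] are also simply exponential. Recent hardness results [10] concern the global optimum rather than the length of a run. We know of no earlier superexponential lower bound for these algorithms, and of none that attains the base $K$.

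**Results.** Throughout, $K\ge 2$ and

$$J=\lceil\log_2N\rceil,\qquad L=N-4(K-1)J-2K-1, \tag{1}$$

and we assume $L\ge1$. We show that k-Bregman (Theorem 5) and k-VARs (Theorem 6) can take at least $K^L$ iterations. Their worst case is therefore

- at least $K^N/N^{O(1)}$ for each fixed $K$;
- $K^{(1-o(1))N}$ whenever $K=o(N/\log N)$;
- $N^{(1-o(1))N}$ for $K=\lfloor N/\log^2N\rfloor$.

The model dimension is $O(KN)$. For k-VARs with fixed $K$ this is necessary up to a factor $\log N$ (Proposition 8).

**Method.** As in [5], [6] and the Klee–Minty cube [11], we build a counter out of parts with geometrically decreasing scales. Heavily weighted points that hold centres in place also appear in [5], [6]. Those constructions spend several data and fresh clusters on each binary digit. To reach $K^N$, a single datum must serve as a whole base-$K$ digit, and all the digits must share one small control mechanism. We achieve this by letting different data carry very different amounts of information about the same parameter.

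Section II reduces the question to a quadratic problem and Section III builds the counter. Sections IV and V treat k-Bregman and k-VARs, and Section VI concludes. Three proofs are deferred to the appendix.

## II. Counting k-MLE Iterations

### A. Background

We call the data *items*. The *loss* $Q_n(\theta)$ of item $n$ is its negative log-density. The *fit* $\theta(C)$ of a nonempty set $C$ of items is the minimizer of $\sum_{n\in C}Q_n$, when this is unique.

A k-MLE iteration has two steps. The $\tau$-step sends every item to the cluster whose parameter gives it the least loss. The $\Theta$-step replaces each parameter by the fit of its cluster. The algorithm stops when either step leaves the total loss unchanged [1, Definition 2]. We start it from the fits of $K$ single items, the type of start proposed for k-VARs in [1].

**Definition 1 (strict run).** A *strict run of length $M$* is a sequence $C^0,\dots,C^M$ of $K$-tuples of nonempty sets of items, each set having a unique fit, such that:

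(a) $C^0$ consists of $K$ singletons, $C^1,\dots,C^M$ are partitions, and consecutive tuples differ;

(b) for $t<M$, $n\in C_k^{t+1}$ and $l\ne k$, we have $Q_n(\theta(C_k^t))<Q_n(\theta(C_l^t))$.

Two properties will be used repeatedly.

- **Property P1.** Started from the fits of $C^0$, k-MLE produces $C^1,\dots,C^M$, whatever its rule for ties.
- **Property P2.** A strict run survives any sufficiently small change in the numbers $Q_n(\theta(C))$. It also survives a common positive rescaling of them, and the addition of constants depending only on $n$.

For P1 we need only exclude early stopping. A $\tau$-step that changes a label lowers the total loss, by (b). If the $\Theta$-step following $C^t$, $t<M$, did not lower it, then uniqueness would leave the parameters unchanged and force $C^{t+1}=C^t$. P2 holds because (b) is a finite list of strict inequalities.

### B. Quadratic Problems

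Call a function on $\mathbb R^d$ *diagonal* if it has the form

$$\text{const}+\sum_{c=1}^d\big(w_c\theta_c^2-2h_c\theta_c\big),\qquad w_c\ge0 .$$

Call it *positive* if moreover every $w_c>0$.

**Definition 2 (quadratic problem).** This is a clustering problem in which every loss $Q_n$ is positive, with coefficients $w_{nc},h_{nc}$.

The fits are then

$$\theta(C)_c=\frac{\sum_{n\in C}h_{nc}}{\sum_{n\in C}w_{nc}} . \tag{2}$$

Formula (2) also holds for diagonal losses whenever its denominators are nonzero.

### C. Hosted Problems

Examples are easier to design if an item may behave differently in different clusters.

**Definition 3 (hosted problem).** Each cluster $k$ has its own parameter vector $\theta^k$ and a positive *host cost* $H_k(\theta^k)$. Each item $n$ has a diagonal cost $c_{nk}(\theta^k)$ for each $k$. A *state* assigns the items to clusters. In a given state, $\theta^k$ minimizes $H_k+\sum_{n\text{ in }k}c_{nk}$, and $c_{nk}(\theta^k)$ is the *offer* of cluster $k$ to item $n$.

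A *strict step* occurs when every item has a unique least offer, all items move to those offers simultaneously, and the state changes.

**Lemma 1.** *Suppose a hosted problem with $N_0$ items and $d_0$ coordinates in total makes $M$ consecutive strict steps. Then some quadratic problem with $N_0+2K$ items in dimension $d_0+K$ has a strict run of length $M$.*

*Proof.* See Appendix A.

## III. A Base-$K$ Counter

### A. The Items

There are $L$ *digits*, numbered $1,\dots,L$, one *courier*, and $4(K-1)J$ *guards*. By (1) this makes $N-2K$ items.

Write $x_i$ for the cluster of digit $i$. We will make $x=(x_1,\dots,x_L)$ run through $\{1,\dots,K\}^L$ in lexicographic order. For $x\ne(K,\dots,K)$ put

$$a=\max\{i:x_i<K\},\qquad j=x_a .$$

The successor $x^+$ is obtained by moving digit $a$ to cluster $j+1$, and moving every digit $l>a$ from cluster $K$ to cluster 1.

Each cluster $o$ has a *signal* $\lambda_o=\max U_o$, where

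$$U_o=\{0\}\cup\{i:x_i=o\}\quad(o<K),\qquad U_K=\{0\}\cup\{i:x_i\ne K\}.$$

The signal is determined by the set of digits in cluster $o$, and it fits in $J$ bits. Note that $\lambda_K=a$, and that for $o<K$ we have $\lambda_o=a$ only when $o=j$.

The guards carry signals between clusters. There is one guard $g=(k,o,\beta,e)$ for each

$$2\le k\le K,\qquad o\in\{k-1,K\},\qquad 1\le\beta\le J,\qquad e\in\{0,1\}.$$

Its *home* is $k$ and its *source* is $o$. Its *away* cluster is $o$, unless $o=k=K$, in which case it is cluster 1. Thus home and away differ, and the source is one of them. The *proper place* of $g$ for $x$ is away if bit $\beta$ of $\lambda_o$ equals $e$, and home otherwise.

Let $G(i,k,o)$ consist of the $J$ guards $(k,o,\beta,e)$ for which $e$ is bit $\beta$ of $i$. When properly placed, these guards are all away exactly when $\lambda_o=i$. Put

$$G_{ik}=G(i,k,k-1)\cup G(i,k,K),\qquad G_i'=G(i,K,K).$$

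If the guards are in their proper places for $x\neq(K,\dots,K)$, then

$$\begin{aligned}
\text{no guard of }G_{ik}\text{ is at home}&\iff(i,k)=(a,j+1),\\
\text{no guard of }G_i'\text{ is at home}&\iff i=a .
\end{aligned}\tag{3}$$

A guard's proper place is decided by the sign of an affine function. Let $\chi_g(i)=-1$ if the proper place of $g$ is its source $o$ when $\lambda_o=i$, and let $\chi_g(i)=1$ otherwise. Define

$$\Phi_g=\sum_{i\in U_o}\chi_g(i)2^i=\alpha_{g0}+\sum_{i:\,x_i=o}\alpha_{gi},$$

where the constants $\alpha_{gi}$ do not depend on $x$. The largest power of 2 dominates the sum. Hence $\Phi_g\le-1$ if the proper place of $g$ is its source, and $\Phi_g\ge1$ otherwise.

### B. The Costs

Let $s_i=(14K)^{L-i}$, and let $\delta>0$ be small. The costs in cluster $k$ start from the following constants:

- digit $i$ pays $-7ks_i^2$;
- the courier pays $0$ if $k=K$, and $1/2$ otherwise;
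- a guard pays $0$ at home and away, and $1$ elsewhere.

To these we add the terms in the table, for every guard $g$ and every $1\le i\le L$. The coordinate $v_g$ belongs to the source of $g$. The coordinates $z_{ik}$ and $y_{ik}$ belong to cluster $k$. There are no other terms.

| Coordinate | Host | Digits | Courier | Guards |
|---|---|---|---|---|
| sensor $v=v_g$ | $\frac12v^2-\delta\alpha_{g0}v$ | each $l$: $-\delta\alpha_{gl}v$ | none | $g$: $\delta^2v$ |
| gate $z=z_{ik}$, $2\le k\le K$ | $\delta^5z^2$ | $i$: $8Ks_1^2z^2$ | none | each in $G_{ik}$: $\delta^4(z-1)^2$ |
| spring $y=y_{ik}$, $2\le k<K$ | $\frac12y^2-2s_iy$ | $i$: $3s_iy$ | $-s_iy$ | each in $G_{ik}$: $\delta^{-4}y^2$ |
| spring $y=y_{iK}$ | $\frac12y^2$ | each $l\ge i$: $s_ly$ | $-s_iy$ | each in $G_i'$: $\delta^{-4}y^2$ |

A gate or spring is *guarded* if at least one of the guards listed for it is at home.

*Remark.* Digits prefer high clusters, and the gates let the guards hold them back at almost no cost. The difficulty is the carry, in which the digits $l>a$ must descend. The springs and the courier pay for this out of the gain of digit $a$. Guarded springs hardly move, so a single courier can serve all $L$ scales.

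### C. Analysis of the Counter

All $O(\cdot)$ and $o(\cdot)$ terms in this section refer to $\delta\to0$ with $N,K$ fixed. They are uniform over the finitely many states.

**Lemma 2.** *The following hold in every state.*

(i) *$v_g=\delta\Phi_g+O(\delta^2)$.*

(ii) *$z_{ik}=1+o(1)$ if this gate is guarded and $x_i\ne k$. Otherwise $z_{ik}=o(1)$.*

(iii) *A guarded spring has value $O(\delta^4)$. An unguarded spring has value*

$$\begin{aligned}
y_{ik}&=2s_i+s_i\mathbf 1[\text{courier in }k]-3s_i\mathbf 1[x_i=k]\qquad(k<K),\\
y_{iK}&=s_i\mathbf 1[\text{courier in }K]-\textstyle\sum_{l\ge i}s_l\mathbf 1[x_l=K].
\end{aligned}$$

(iv) *For small $\delta$, a guard's unique least offer is at its proper place for the current $x$, provided that this place is away or that all springs listed for the guard have value $O(\delta^4)$.*

*Proof.* The costs are diagonal, so (i)–(iii) follow by minimizing over each coordinate separately.

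For (iv), the sensor contributes $\delta^3\Phi_g+O(\delta^4)$ to the guard's offer at its source. The gates contribute $O(\delta^4)$ at home. Ignoring the springs, the proper place therefore wins by at least $\delta^3-O(\delta^4)$. The springs add a nonnegative amount to the home offer only, so they cannot overturn a decision to be away. If they have value $O(\delta^4)$, this amount is $O(\delta^4)$ and cannot overturn either decision. ∎

We use two kinds of state.

- In $\mathsf R(x)$, the digits are at $x$, the courier is in cluster $K$, and the guards are in their proper places for $x$.
- In $\mathsf M(x)$, the digits are at $x^+$, the courier is in cluster $j+1$, and the guards are still in their proper places for $x$.

**Proposition 3.** *For small $\delta$ and every $x\ne(K,\dots,K)$, the transitions*

$$\mathsf R(x)\to\mathsf M(x)\to\mathsf R(x^+)$$

*are strict steps.*

*Proof.* The guards occupy the same places in $\mathsf R(x)$ and $\mathsf M(x)$. By (3), in both states the only unguarded gate is $z_{a,j+1}$. The only unguarded springs are $y_{aK}$ and $y_{a,j+1}$, which coincide if $j+1=K$.

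In $\mathsf R(x)$, Lemma 2(iii) gives

$$y_{aK}=s_a-\sum_{l>a}s_l\in[s_a/2,\,s_a],\qquad y_{a,j+1}=2s_a\ \text{ if }j+1<K. \tag{4}$$

In $\mathsf M(x)$, the digits $l>a$ are in cluster 1, while digit $a$ and the courier are together in cluster $j+1$. Lemma 2(iii) then gives, exactly,

$$y_{aK}=y_{a,j+1}=0 . \tag{5}$$

In the rest of the proof, offers to the digits and the courier are stated up to $o(1)$. The comparisons between them have margins bounded away from zero.

In both states, cluster 1 offers digit $i$ the amount $-7s_i^2<0$. A cluster $k\ne x_i$ whose gate $z_{ik}$ is guarded offers it at least $8Ks_1^2-7Ks_i^2>0$, because the spring terms are nonnegative. So digit $i$ has only the following candidates: its present cluster, cluster 1, and, if $i=a$, cluster $j+1$.

*Step from $\mathsf R(x)$.*

- A digit $i<a$ has no term in an unguarded spring. Its candidates $k$ offer $-7ks_i^2$, so it stays.
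- Digit $a$ is offered $-7js_a^2$ by cluster $j$, and more by cluster 1 if $j>1$. By (4), cluster $j+1$ offers at most $-7(j+1)s_a^2+6s_a^2$. So it moves to $j+1$.
- A digit $l>a$ is offered at least $-7Ks_l^2+s_ls_a/2\ge0$ by cluster $K$. So it moves to cluster 1.
- The courier's offer from cluster $K$ lies in $[-s_a^2,-s_a^2/2]$. If $j+1<K$, cluster $j+1$ offers $\frac12-2s_a^2<-s_a^2$. All other clusters offer $\frac12$. In either case it ends in cluster $j+1$.
- Every guard stays, by Lemma 2(iv). A guard that is away has away as its proper place, and a guard at home guards all the springs listed for it.

The result is $\mathsf M(x)$, which differs from $\mathsf R(x)$ in digit $a$.

*Step from $\mathsf M(x)$.* By (5), every spring now has value $O(\delta^4)$. The candidates $k$ of digit $i$ offer $-7ks_i^2$, and digit $a$ is already in cluster $j+1$. So all digits stay. The courier goes to cluster $K$. By Lemma 2(iv), the guards go to their proper places for $x^+$. The result is $\mathsf R(x^+)$.

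It remains to check that this step changes the state. If $a<L$, then $\lambda_K$ changes from $a$ to $L$ between $x$ and $x^+$. If $a=L$, then $\lambda_j$ drops below $L$. Every cluster is the source of a guard for each pair $(\beta,e)$, so some guard moves. ∎

The lower bound for quadratic problems follows.

**Theorem 4.** *There is a quadratic problem with $N$ items and $K$ clusters, in dimension $d=2KN$, that has a strict run of length $2K^L-2\ge K^L$.*

*Proof.* Starting from $\mathsf R(1,\dots,1)$, Proposition 3 gives $2(K^L-1)$ strict steps. The hosted problem has $N-2K$ items and

$$2(K-1)L+4(K-1)J\le 2KN-K$$

coordinates. Pad it to exactly $2KN-K$ with coordinates that appear only in a host cost, and apply Lemma 1. ∎

## IV. Lower Bound for k-Bregman

We use a Gamma–Gaussian family; see [12]. Let $w$ be exponential with mean $\nu$, and let $h$ given $w$ be $\mathcal N(\theta w,w)$. Up to a term free of the parameters, the log-density is

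$$\theta h-\Big(\frac{\theta^2}{2}+\frac1\nu\Big)w-\ln\nu . \tag{6}$$

The natural parameter space $\{(\theta,\kappa):\kappa<-\theta^2/2\}$ is open, and $(h,w)$ has a positive definite covariance matrix. So the family $\mathcal E_d$ of $d$ independent such pairs is a regular exponential family, and k-MLE for it is k-Bregman [1], [2].

**Theorem 5.** *For the family $\mathcal E_{2KN}$ there are $N$ data on which k-Bregman, started from the fits of $K$ of them, takes at least $K^L$ iterations. No ties or empty clusters occur, and every nonempty set of data has a unique MLE.*

*Proof.* Take the coefficients from Theorem 4. Let datum $n$ be $(\Lambda h_{nc},\Lambda w_{nc})_{c\le d}$, where $\Lambda>0$. By (6), the unique MLE for a set $C$ consists of $\theta(C)$ from (2) and $\nu_c=\Lambda\bar w_c$, where $\bar w_c$ is the average of $w_{nc}$ over $C$.

Multiply the loss of datum $n$ at this MLE by $2/\Lambda$. Up to a term that does not depend on $C$, the result is

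$$Q_n(\theta(C))+\frac2\Lambda\sum_c\Big(\frac{w_{nc}}{\bar w_c}+\ln\bar w_c\Big).$$

Take $\Lambda$ large and apply P2 and P1. ∎

*Remark.* Assumption 1 of [1] asks for a bounded parameter set. Here and in Theorem 6 one may take any open set that contains the finitely many MLEs and has compact closure in the parameter space.

## V. Lower Bound for k-VARs

### A. Construction of the Time Series

For scalar series $Y_1^{(n)},\dots,Y_T^{(n)}$, k-VARs fits an AR($p$) model with intercept to each cluster $C$. Let $E_n(A)$ be the residual sum of squares of series $n$ over $p<t\le T$, at the coefficient vector $A$. The fit $A(C)$ minimizes $\sum_{n\in C}E_n$, and

$$\Sigma(C)=\frac{\sum_{n\in C}E_n(A(C))}{(T-p)|C|}.$$

Series $n$ is then assigned to the cluster that minimizes

$$D_n(C)=(T-p)\ln\Sigma(C)+E_n(A(C))/\Sigma(C). \tag{7}$$

The regressors are lagged responses, so they cannot be chosen freely. We encode the weights $w_{nc}$ in the amplitudes of slowly decaying sinusoids.

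**Theorem 6.** *Let $p=4KN$ and $T=3p$. There are $N$ scalar series of length $T$ on which k-VARs with $K$ clusters and order $p$, started from the fits of $K$ of the series, takes at least $K^L$ iterations. No ties or empty clusters occur. Every nonempty set of series has a unique MLE, which is a stable autoregression with positive noise variance.*

*Proof.* Take the problem in Theorem 4, so that $p=2d$. Put $m_{nc}=h_{nc}/w_{nc}$ and $\zeta_c=\exp\big(\mathrm i\pi(2c-1)/p\big)$ for $1\le c\le d$. For $0<\rho\le1$ define

$$u^{(n)}_t=\sum_c\sqrt{w_{nc}}\,\operatorname{Re}\big((\rho\zeta_c)^t\big),\qquad r^{(n)}_t=\sum_c\sqrt{w_{nc}}\,m_{nc}\operatorname{Re}\big(\zeta_c^t\big) .$$

Since $\zeta_c^p=-1$, we have $u_t^{(n)}=-\rho^pu_{t-p}^{(n)}$.

*A regression problem.* Let $S_n$ be the $2p\times(p+1)$ matrix with rows $(1,u^{(n)}_{t-1},\dots,u^{(n)}_{t-p})$ for $p<t\le3p$. Let $r_n$ be the vector of the $r_t^{(n)}$ over the same range. For $b=(b_0,\dots,b_p)$ put

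$$R_n(b)=\|r_n-S_nb\|^2,\qquad \gamma_c=\sum_{l=1}^pb_l\zeta_c^{-l}.$$

The map $(b_1,\dots,b_p)\mapsto\gamma\in\mathbb C^d$ is a real linear bijection. Indeed, a nonzero real polynomial of degree less than $p$ cannot vanish at all $p$ points $\zeta_c^{\pm1}$.

The numbers $1$ and $\zeta_c^{\pm1}$ are distinct $2p$-th roots of unity. So their power sequences are orthogonal over any $2p$ consecutive times. For $\rho=1$ this gives

$$R_n(b)=2p\,b_0^2+p\sum_cw_{nc}|m_{nc}-\gamma_c|^2 .$$

Thus each $S_n$ has full column rank. The fit of a set $C$ has $b_0=0$ and $\gamma=\theta(C)$. At that fit, $R_n$ equals $pQ_n(\theta(C))$ plus a constant depending only on $n$. Hence the losses $R_n$ have the strict run of Theorem 4. By continuity and P2, we can fix $\rho<1$ for which the run and the full rank persist.

*The series.* Since $2p>p+2$, we can choose a vector $\eta_n=(\eta^{(n)}_t)_{p<t\le3p}$ that is orthogonal to $r_n$ and to the columns of $S_n$, with $\|\eta_n\|^2=2p$. For small $\epsilon>0$ define

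$$Y_t^{(n)}=\begin{cases}u_t^{(n)},&t\le p,\\[2pt] -\rho^pY_{t-p}^{(n)}+\epsilon^2\eta_t^{(n)}+\epsilon^3r_t^{(n)},&p<t\le 3p.\end{cases}$$

The regressor matrix of this series is $X_n=S_n+O(\epsilon^2)$.

Let $A^*$ be the coefficient vector of the recursion $Y_t=-\rho^pY_{t-p}$, and write $A=A^*+\epsilon^3b$. The residual vector is $\epsilon^2\eta_n+\epsilon^3(r_n-X_nb)$. By the choice of $\eta_n$,

$$E_n(A)=2p\epsilon^4+\epsilon^6\tilde R_n(b),$$

where

$$\tilde R_n(b)=\|r_n-X_nb\|^2+\frac2\epsilon\,\eta_n^\top(S_n-X_n)b .$$

As $\epsilon\to0$, the coefficients of the quadratic $\tilde R_n$ converge to those of $R_n$. So for each nonempty $C$, the minimizer $\tilde b(C)$ of $\sum_{n\in C}\tilde R_n$ is unique and converges to the minimizer $b(C)$ of $\sum_{n\in C}R_n$.

It follows that $A(C)\to A^*$. The characteristic roots of $A^*$ have modulus $\rho<1$, so $A(C)$ is stable for small $\epsilon$. Also $\Sigma(C)=\epsilon^4(1+\epsilon^2f_C)$ with $f_C$ bounded, so $\Sigma(C)>0$ and the MLE is unique.

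*The labels.* Substituting in (7), the first order terms in $f_C$ cancel:

$$\begin{aligned}D_n(C)&=2p\ln\epsilon^4+2p\ln(1+\epsilon^2f_C)+\frac{2p+\epsilon^2\tilde R_n(\tilde b(C))}{1+\epsilon^2f_C}\\&=2p\ln\epsilon^4+2p+\epsilon^2\big[R_n(b(C))+o(1)\big].\end{aligned}$$

Take $\epsilon$ small and apply P2 and P1. ∎

### B. Stopping Criteria

One practical rule in [1] stops k-VARs when all changes in $A_k$ and $\Sigma_k$ fall below an absolute tolerance. This does not improve the worst case.

**Proposition 7.** *For any given tolerance, the series in Theorem 6 can be chosen so that k-VARs with this rule still takes at least $K^L$ iterations.*

*Proof.* See Appendix B.

*Remark.* The other rule in [1] puts a tolerance on the change in log-likelihood. We make no claim for k-VARs under that rule, because the gains in Theorem 6 are tiny. Theorem 5 does survive it, since every gain from relabelling there tends to infinity with $\Lambda$.

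### C. Model Order

A long run requires a high order. The next bound uses the usual counting argument for k-means [13], [14].

**Proposition 8.** *On $N$ scalar series, with ties broken by least index, k-VARs of order $p$ can produce at most $(66NK)^{K(p+3)}$ label matrices.*

*Proof.* See Appendix C.

For fixed $K$, a run of length $K^{\Omega(N)}$ therefore needs $p=\Omega(N/\log N)$. Theorem 6 uses $p=O(N)$.

## VI. Conclusion

We have shown that the bound $K^N$ behind the finite convergence of k-MLE is attained up to a factor $K^{O(K\log N)}$. For fixed $K$, no bound of the form $c^N\operatorname{poly}(N)$ with $c<K$ is possible. For unrestricted $K$, no bound $2^{O(N)}$ is possible. Neither MLE uniqueness, exponential family structure nor stability of the fitted autoregressions changes this.

These are worst-case statements. The starting items are chosen adversarially and the data span a very wide range of scales. The results say nothing about random starts or randomly perturbed data, and on perturbed data k-means is known to take polynomial expected time [15].

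We leave open whether Euclidean k-means, or k-VARs of a fixed order, can take superexponentially many iterations.

## Appendix: Remaining Proofs

### A. Proof of Lemma 1

Use the common parameter $\theta=(\iota,\theta^1,\dots,\theta^K)$ with $\iota\in\mathbb R^K$. Give each original item the diagonal loss

$$Q_n(\theta)=\sum_k\big[c_{nk}(\theta^k)-c_{nk}(0)+c_{nk}(0)\,\iota_k\big].$$

For each $k$ add an *anchor* item with the positive loss

$$H_k(\theta^k)+W\Big(\|\iota-e_k\|^2+\sum_{l\ne k}\|\theta^l\|^2\Big),$$

where $e_k$ is the $k$-th unit vector.

Let $C$ consist of anchor $k$ and some original items, and let $W\to\infty$. By (2), the fit of $C$ has $\iota=e_k+O(1/W)$ and $\theta^l=O(1/W)$ for $l\ne k$. Its block $\theta^k$ is exactly the hosted minimizer. At this fit:

- the loss of each original item tends to its offer from cluster $k$;
- the loss of anchor $k$ stays bounded;
- the loss of every other anchor tends to infinity.

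So for large $W$ the $M$ hosted steps are reproduced with strict inequalities, and anchor $k$ stays in cluster $k$. Fix such a $W$, large enough that also $\|\iota-e_k\|\le1/8$ at all these fits.

Next we supply the starting singletons. Let $\vartheta_k$ be the fit of cluster $k$ in the initial state, and let $\iota_k^0$ be its $\iota_k$ coordinate. Add a *seed* item $k$ with the positive loss

$$\omega\big[(\iota_k-\iota_k^0)^2+\xi\|\theta-\vartheta_k\|^2\big].$$

Its own fit is $\vartheta_k$. The first term in the bracket is at most $1/16$ at every fit of cluster $k$, and at least $9/16$ at every fit of another cluster. So for small $\xi>0$, seed $k$ strictly prefers cluster $k$ throughout.

Now take $\omega>0$ so small that including the seeds in the fits disturbs none of the strict inequalities. The factor $\omega$ does not affect a seed's own ranking of given parameters.

Let $C^0$ be the tuple of seeds. For $t\ge1$ let $C^t$ be the hosted state after $t$ steps, with anchor $k$ and seed $k$ added to cluster $k$. This is a strict run of length $M$. Finally, add a small multiple of $\|\theta\|^2$ to every loss. All losses become positive, and the run persists by (2) and P2. ∎

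### B. Proof of Proposition 7

The strict run in Theorem 6, the full rank of the regressors, the positive residual variances and stability all persist on an open set of data.

For distinct nonempty sets $C,C'$, the difference $\Sigma(C)-\Sigma(C')$ is a rational function of the data. It is not identically zero. To see this, suppose $n\in C\setminus C'$, exchanging the two sets if necessary. Multiplying series $n$ by a large constant makes $\Sigma(C)$ arbitrarily large and leaves $\Sigma(C')$ fixed. We may therefore choose data in the open set for which all the $\Sigma(C)$ are distinct.

Now multiply every series by the same constant $\Lambda$. All the $D_n(C)$ shift by the same amount and the lag coefficients are unchanged, so the run and stability are preserved. Every $\Sigma(C)$ is multiplied by $\Lambda^2$. Each iteration changes some cluster, so for large $\Lambda$ it changes some variance by more than the tolerance. ∎

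### C. Proof of Proposition 8

We use Warren's theorem in the form given in [16]: if $s\ge v$, then $s$ real polynomials of degree at most $D\ge1$ in $v$ variables take at most $(8eDs/v)^v$ sign patterns in $\{-,0,+\}^s$.

Treat the entries of $A_k$, together with $1/\Sigma_k$ and $\ln\Sigma_k$, as $v=K(p+3)$ free variables. By (7), the labels are determined by the signs of at most $NK^2/2$ polynomials of degree at most 3. Repeat polynomials until there are $s=NKv$ of them. The number of sign patterns is then at most $(24eNK)^v\le(66NK)^v$. ∎
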